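\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{\textbf{The Error Capacity of Fully Inexact ADMM:\\ Exact Stability Thresholds and a Queueing Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{We determine how much persistent error the generalized ADMM can absorb before its iterates diverge. Both subproblems are solved to non-vanishing tolerances in function value, and the directions of the errors are arbitrary. For convex problems satisfying the usual constraint qualification, we give the exact stability threshold in terms of the recession function, and the exact speed of divergence above it. For stationary random tolerances $\varepsilon$, the deciding statistic is $\E\sqrt{\varepsilon}$. For independent ones we also find the exact exponent of the overflow probability. On piecewise linear-quadratic problems, every run stays forever within a constant distance of a proximal iteration on the recession function. For the classical ADMM on such problems, the worst-case size of the iterates therefore equals the workload of a single-server queue, up to an additive constant, for every bounded tolerance sequence. For the LASSO, the capacity is given by the least $\ell_1/\ell_2$ ratio on the null space of the data matrix, and verifying stability is coNP-hard.}
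\end{abstract}

\section{INTRODUCTION}
The alternating direction method of multipliers (ADMM) goes back to Glowinski and Marrocco \cite{GM75} and Gabay and Mercier \cite{GM76}, and is now a standard tool in statistics, imaging and control \cite{Boyd11}. It replaces a coupled problem by two simpler subproblems. A typical instance is the LASSO
\begin{equation}\label{lasso}
\underset{x,z\in\R^n}{\text{minimize}}\ \ \|Dx-b\|_2^2+\mu\|z\|_1\qquad\text{subject to}\quad x-z=0,
\end{equation}
with $D\in\R^{m\times n}$ and $\mu>0$. When an inner solver is stopped at a fixed tolerance, or runs on approximate hardware, the subproblem errors do not decay, and the classical convergence theory does not apply.

Hamadouche, Wu, Wallace and Mota \cite{HWWM22} proposed to analyse this situation knowing only that the subproblem suboptimalities are bounded and have a stationary mean. Their estimates, and their experiments at several noise levels, describe a method that settles near the solution set. We ask a question that comes before any such estimate: \emph{how large may the errors be if the iterates are to stay bounded?} It has an exact answer, because far from the solution set the method behaves like a queue. The errors bring in work, and the slope of the objective at infinity removes it.

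\subsection{Background}
We use the notation of \cite{Roc70,RW98}. For a matrix $M\succeq0$ we write $\ip{a}{b}_M=\ip{a}{Mb}$ and $\|a\|_M^2=\ip aa_M$. The normal cone to $K$ at $y$ is $\cN_K(y)$, and $t_+=\max\{t,0\}$. Below, $f$ is closed, proper and convex, with conjugate $f^*$.

\begin{definition}[$\varepsilon$-minimizer, $\varepsilon$-subgradient]
A point $p$ is an $\varepsilon$-minimizer of $f$ if $f(p)\le\inf f+\varepsilon$. We write $s\in\partial_\varepsilon f(p)$ if $f(p)+f^*(s)\le\ip sp+\varepsilon$.
\end{definition}
\begin{definition}[Recession function]
For any $p\in\dom f$, $f^\infty(d)=\lim_{t\to\infty}(f(p+td)-f(p))/t$. This is the support function of $\dom f^*$ \cite[Thm.~13.3]{Roc70}.
\end{definition}
\begin{definition}[PLQ function]
The function $f$ is piecewise linear-quadratic (PLQ) if its domain is a finite union of polyhedra, on each of which $f$ is a polynomial of degree at most two.
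\end{definition}

\subsection{Problem statement}
We consider
\begin{equation}\label{problem}
\underset{x,z}{\text{minimize}}\ \ f(x,z):=g(x)+h(z)\qquad\text{subject to}\quad Ax+Bz=c
\end{equation}
in finite dimensions, and the generalized scheme called WLM-ADMM in \cite{HWWM22}:
\begin{subequations}\label{admm}
\begin{align}
x^{k}&\approx\argmin_x\ g(x)+\tfrac1{2\lambda}\|Ax+Bz^{k-1}-c+v^{k-1}\|_L^2+\tfrac12\|x-x^{k-1}\|_{M_x}^2,\label{xstep}\\
z^{k}&\approx\argmin_z\ h(z)+\tfrac1{2\lambda}\|Ax^k+Bz-c+v^{k-1}\|_L^2+\tfrac12\|z-z^{k-1}\|_{M_z}^2,\label{zstep}\\
v^{k}&=v^{k-1}+Ax^k+Bz^k-c.
\end{align}
\end{subequations}
The classical ADMM is the case $M_x=M_z=0$. Fix the initial point and tolerances $\varepsilon_g^k,\varepsilon_h^k\ge0$. A \emph{run} is any sequence in which $x^k$ is an $\varepsilon_g^k$-minimizer in \eqref{xstep} and $z^k$ is an $\varepsilon_h^k$-minimizer in \eqref{zstep}. We want to know for which tolerances all runs are bounded, and how large they can become.

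\begin{remark}[Bounded tolerances are not enough]\label{rem:example}
Take $g=h=|\cdot|$ on $\R$, the constraint $x-z=0$, and $L=1$, $\lambda=2$, $M_x=M_z=\frac12$. Along $x^k=z^k=k$, $v^k=0$, the subproblems at step $k+1$ are, up to constants, $|x|+\frac12(x-k)^2$ and $|z|+\frac12(z-k-\frac12)^2$. So this is a run with $\varepsilon_g^k=2$ and $\varepsilon_h^k=9/8$, started at the solution. The objective at the averaged iterates grows linearly. In \cite[Cor.~1]{HWWM22} the multiplier term vanishes for this run and the right-hand side stays bounded, so that estimate needs a further hypothesis.
\end{remark}

\subsection{Related work}
\subsubsection{Decaying errors}
Convergence under summable errors is due to Rockafellar \cite{Roc76} for the proximal point algorithm and to Eckstein and Bertsekas \cite{EB92} for ADMM. For function-value tolerances the condition reads $\sum_k\sqrt{\varepsilon^k}<\infty$. The partial sums of this series enter the rates in \cite{SLB11,RC20}, and those bounds grow without limit when the tolerances are constant. The same is true of the sharp finite-horizon bound for perturbed Douglas--Rachford splitting in \cite{LH26}.

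\subsubsection{Persistent errors}
The results we know of give sufficient conditions. Lu and Yang \cite{LY23} bound the ergodic gap of inexact ADMM on a bounded domain. Zaslavski \cite{Zas10} obtains approximate minimizers of level-bounded functions when the errors are sufficiently small. The proximal point algorithm stays bounded under bounded errors if the operator is coercive \cite{Kha12}. Le, Mordukhovich and Th\'era \cite{LMT26} handle general monotone operators by adding a Tikhonov term, which makes the iteration a contraction. For subgradient methods, Nedi\'c and Bertsekas \cite{NB10} compare the noise level with a sharpness modulus. We leave the algorithm unchanged, assume neither a bounded domain nor coercivity, and obtain matching upper and lower bounds.

\subsubsection{Sources of the techniques}
Testing a monotone operator against points of its range goes back to Brezis and Haraux \cite{BH76}; see \cite{Har81} for range conditions in forced evolution equations. Exact iterations on strongly infeasible problems diverge at a linear speed \cite{Paz71,BL21}. Our lower bounds use the errors to simulate such a problem, and our threshold is a distance to dual infeasibility in the spirit of Renegar \cite{Ren94}. From queueing theory we borrow Lindley's recursion, Loynes' argument and Lundberg's inequality \cite{Loy62,Asm03}, as well as fluid scaling \cite{Dai95}. Lemma~\ref{lem:lyap} is a version of the construction behind the Lipschitz continuity of polyhedral Skorokhod maps \cite{DI91}, and is related to the perceptron cycling theorem \cite{BL70}. The closest analogue of Theorem~\ref{thm:shadow} that we know is the sensitivity bound for piecewise constant gradient flows in \cite{STG20}.

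\subsection{Our approach}\label{sec:approach}
Multiplying $A,B,c$ and $v^k$ by $(L/\lambda)^{1/2}$, we assume that $L/\lambda=I$. Put $J=[A\ \ B]$ and
\[
\Lambda_1=M_x+A^\top A,\qquad \Lambda_2=M_z+B^\top B,\qquad H=\operatorname{diag}(M_x,\Lambda_2)+J^\top J .
\]
If $M_x\succeq0$ and $\Lambda_1,\Lambda_2\succ0$, then $H\succ0$. The errors will enter through
\[
\sigma^k=(\sigma_g^k,\sigma_h^k)=\Big(\sqrt{2\varepsilon_g^k},\sqrt{2\varepsilon_h^k}\Big),
\]
and the problem through its recession function
\[
\varphi(d)=\begin{cases}g^\infty(d_x)+h^\infty(d_z),&Jd=0,\\+\infty,&\text{otherwise,}\end{cases}\qquad d=(d_x,d_z).
\]
Let $\cS=\{d:\|d\|_H=1,\ \varphi(d)<\infty\}$. We define the \emph{drift} at the error level $\sigma=(\sigma_g,\sigma_h)$ by
\begin{equation}\label{drift}
\ell(\sigma)=\max_{d\in\cS}X(\sigma,d),\qquad X(\sigma,d)=\sigma_g\|d_x\|_{\Lambda_1}+\sigma_h\|d_z\|_{\Lambda_2}-\varphi(d).
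\end{equation}
If $\cS=\emptyset$ we set $\ell=-\infty$. Otherwise the maximum is attained, because $\varphi$ is lower semicontinuous, and $\ell$ is Lipschitz. The sign of $\ell$ will decide stability.

We use the standard description of ADMM as a proximal point method in a semidefinite metric \cite{EB92,LY23}. The state is
\[
w^k=(p^k,u^k),\qquad p^k=(x^{k+1},z^k),\qquad u^k=v^k+Jp^k-c .
\]
The metric $G\succeq0$ and the maximal monotone operator $F$ are given by
\[
\|(x,z,u)\|_G^2=\|x\|_{M_x}^2+\|z\|_{M_z}^2+\|u-Bz\|^2,\qquad F(p,u)=\big(\partial f(p)+J^\top u,\ c-Jp\big).
\]
The range of $F$ lies in $K=K_1\times K_2$, where $K_1=\dom f^*+\ran J^\top$ and $K_2=c-J\dom f$. The support function of $K_1$ is $\varphi$.

Let $r_x^k$ and $r_z^k$ be $x^k$ and $z^k$ minus the exact minimizers of their subproblems. For $k\ge1$ set
\begin{equation}\label{defy}
r^k=(r_x^{k+1},r_z^k),\quad e^k=(\Lambda_1r_x^{k+1},\Lambda_2r_z^k),\quad \Delta^k=w^{k-1}-w^k,\quad y^k=(y_1^k,y_2^k)=G\Delta^k+(e^k,0).
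\end{equation}
Lemma~\ref{lem:prox} shows that $y^k$ is approximately an element of $F(w^k)$. Our object of study is the \emph{envelope}
\[
R_k=\sup\{\|w^k\|_G:\ \text{all runs with the given tolerances}\}.
\]
Although $\|\cdot\|_G$ is only a seminorm, Lemma~\ref{lem:prox} gives $\|w^k\|\le C(1+\|w^{k-1}\|_G)$ for bounded tolerances. Thus $\sup_kR_k<\infty$ exactly when the iterates $(x^k,z^k,v^k)$ of all runs are uniformly bounded.

\subsection{Applications}
A bound on $R_k$ limits the dynamic range that an implementation needs, and the tail of $R_k$ controls its probability of overflow. The PLQ class covers linear and convex quadratic programs, the LASSO, hinge and Huber losses, and linear-quadratic predictive control with polyhedral constraints. We work out the two test problems of \cite{HWWM22}.

\subsection{Contributions}
For convex problems and constant tolerances, all runs are bounded if $\ell(\sigma)<0$, and the worst run diverges at speed $\ell(\sigma)$ if $\ell(\sigma)>0$ (Corollary~\ref{cor:threshold}). For stationary ergodic tolerances the criterion is the sign of $\ell(\E\sigma^1)$ (Theorem~\ref{thm:ergodic}), and for independent ones we compute the tail exponent of $R_k$ (Theorem~\ref{thm:tail}). For PLQ problems, the errors and the recession function determine each run up to a constant that is uniform in time (Theorem~\ref{thm:shadow}). This settles the critical case and yields the queueing law (Theorem~\ref{thm:queue}). Finally, deciding stability is coNP-hard already for the LASSO (Theorem~\ref{thm:hard}).

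\subsection{Organization}
Section~\ref{sec:main} contains the main results, Section~\ref{sec:tests} treats the test problems, and Section~\ref{sec:concl} concludes. The lemmas are in the Appendix.

\section{MAIN RESULTS}\label{sec:main}
\subsection{Assumptions}
Conditions \textbf{P.1}, \textbf{P.2} and \textbf{M.1} are in force throughout. The others are used only where stated.
\begin{assumption}[Problem and parameters]\hfill
\begin{enumerate}[label=\textbf{P.\arabic*}]
\item $g,h$ are closed, proper and convex, \eqref{problem} has a solution, and $c\in\ri(A\dom g+B\dom h)$.
\item $M_x,M_z\succeq0$ and $L/\lambda,\Lambda_1,\Lambda_2\succ0$.
\item $g$ and $h$ are PLQ.
\item $\cS\ne\emptyset$, and there are $\alpha,\beta>0$ with $\|d_x\|_{\Lambda_1}=\alpha$ and $\|d_z\|_{\Lambda_2}=\beta$ for all $d\in\cS$.
\end{enumerate}
\end{assumption}
\begin{assumption}[Error models]\hfill
\begin{enumerate}[label=\textbf{M.\arabic*}]
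\item All tolerances lie in $[0,\varepsilon_0]$, where $\varepsilon_0<\infty$ is arbitrary.
\item The pairs $(\varepsilon_g^k,\varepsilon_h^k)$ form a stationary ergodic sequence.
\item The pairs $(\varepsilon_g^k,\varepsilon_h^k)$ are independent and identically distributed.
\end{enumerate}
\end{assumption}

When $\cS\neq\emptyset$, condition \textbf{P.4} always holds for the classical ADMM, with $\alpha=\beta=1$. It also holds for the constraint $x-z=0$ whenever $L,M_x,M_z$ are multiples of the identity.

By \textbf{P.1}, $F$ has a zero $w^\star$ \cite[Sec.~28]{Roc70}. Hence $0\in K$ and $\varphi\ge0$. Also $0\in\ri K_2$, so we can fix $\delta>0$ such that $K_2$ contains the closed ball of radius $\delta$ in $\mathcal V=\operatorname{span}K_2$. By \eqref{admm}, $u^k-v^0\in\mathcal V$ for all $k\ge1$. We write $\ell_\delta=\max\{\ell,-\delta\}$.

Unless stated otherwise, $C$ and $O(1)$ denote bounds that depend only on the problem, the parameters, the initial point and $\varepsilon_0$. They never depend on $k$, on the run or on the tolerance sequence.

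\subsection{Scenario 1: Deterministic tolerances}
\begin{theorem}[Two-sided bounds for the convex case]\label{thm:general}
For every $d\in\cS$,
\begin{equation}\label{lower}
R_k\ \ge\ \max_{0\le j\le k}\sum_{i=j+1}^kX(\sigma^i,d)-C .
\end{equation}
Conversely, there is a constant $C_0$ with the following property. For each integer $N\ge1$ there is a constant $T_N$, independent of the tolerance sequence, such that
\begin{equation}\label{upper}
R_k\ \le\ T_N+\max_{0\le j\le\lfloor k/N\rfloor}\sum_{i=j+1}^{\lfloor k/N\rfloor}Y_i,\qquad
Y_i=C_0+N\ell_\delta\Big(\frac1N\sum_{t=(i-1)N+1}^{iN}\sigma^t\Big).
\end{equation}
\end{theorem}
\begin{proof}
Say that step $i$ is \emph{tilted along $d$} if $z^i$ and $x^{i+1}$ are computed as in Lemma~\ref{lem:prox}(c) with
\[
\hat e=\big(\sigma_g^{i+1}\Lambda_1d_x/\|d_x\|_{\Lambda_1},\ \sigma_h^i\Lambda_2d_z/\|d_z\|_{\Lambda_2}\big),
\]
where $0/0=0$. Then $G\Delta^i+(\hat e,0)\in K$, and pairing with $(d,0)$ gives
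\[
\ip{w^i-w^{i-1}}{(d,0)}_G\ \ge\ \sigma_g^{i+1}\|d_x\|_{\Lambda_1}+\sigma_h^i\|d_z\|_{\Lambda_2}-\varphi(d).
\]
Replacing $\sigma_g^{i+1}$ by $\sigma_g^i$ changes a sum over consecutive indices by $O(1)$. Moreover $\|(d,0)\|_G=\|d\|_H=1$, because $Jd=0$. So if steps $j+1,\dots,k$ are tilted,
\begin{equation}\label{tilted}
\|w^k\|_G\ge\sum_{i=j+1}^kX(\sigma^i,d)-\|w^j\|_G-C .
\end{equation}
Along exact steps $G\Delta^i\in F(w^i)$, so $\|w^i-w^\star\|_G$ does not increase, by monotonicity. Computing $w^0,\dots,w^j$ exactly and tilting afterwards proves \eqref{lower}.

For any run, Lemma~\ref{lem:prox}(b) gives $\ip{e^t}{d}\le\sigma_g^{t+1}\|d_x\|_{\Lambda_1}+\sigma_h^t\|d_z\|_{\Lambda_2}$. Shift the index as above. Lemma~\ref{lem:block} then gives $\|w^{iN}\|_G\le\|w^{(i-1)N}\|_G+Y_i$ whenever $\|w^{(i-1)N}\|_G\ge T$, with $C_0$ independent of $N$. By Lemma~\ref{lem:energy}, one step increases $\|w^k\|_G$ by at most $C$. Therefore
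\[
\|w^{iN}\|_G\le\max\big\{\|w^{(i-1)N}\|_G+Y_i,\ T+CN\big\}.
\]
Unrolling this recursion, and allowing $CN$ for the last incomplete block, proves \eqref{upper}.
\end{proof}

\begin{corollary}[Stability threshold]\label{cor:threshold}
Let $\sigma^k=\sigma$ be constant. If $\ell(\sigma)<0$, all runs are uniformly bounded. If $\ell(\sigma)\ge0$, then $R_k/k\to\ell(\sigma)$, and a single run attains this speed.
\end{corollary}
\begin{proof}
If $\ell(\sigma)<0$, then $Y_i\le0$ for large $N$. Otherwise \eqref{upper} gives $\limsup R_k/k\le\ell(\sigma)+C_0/N$ for every $N$. For the converse, tilt every step along a maximizer in \eqref{drift} and use \eqref{tilted} with $j=0$.
\end{proof}

Thus errors that rotate, or adapt to the iterates, do not lower the threshold set by a constant bias. For PLQ problems much more is true.

\begin{theorem}[Uniform shadowing]\label{thm:shadow}
Assume \textbf{P.3}. Given any run, let $q^0=0$ and
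\begin{equation}\label{recession}
q^k=\argmin_q\ \varphi(q)-\ip{e^k}{q}+\tfrac12\|q-q^{k-1}\|_H^2 .
\end{equation}
Then, for all $k\ge0$,
\[
\|(x^k,z^k)-q^k\|+\|v^k\|\le C,\qquad\big|\,\|w^k\|_G-\|q^k\|_H\big|\le C .
\]
\end{theorem}
The theorem has no stability hypothesis, so it also describes runs that diverge.
\begin{proof}
\emph{Step 1: $y^k$ is bounded.} By Lemma~\ref{lem:hoffman}, $K=\ran F$ is a polyhedron, so it has finitely many normal cones. Let $\mathcal Z$ be their union. Choose a finite set $\Xi\subset K$ with $\mathcal Z=\bigcup_{\xi\in\Xi}\cN_K(\xi)$, and points $w_\xi\in F^{-1}(\xi)$. Put $V_k=\inf_{\nu\in\mathcal Z}\|w^k-\nu\|_G$.

Take $\xi\in\Xi$ and $\nu\in\cN_K(\xi)$, and put $a=\|w^{k-1}-\nu\|_G$. For all $y\in F(w)$ we have $\ip{y-\xi}{w-w_\xi-\nu}\ge0$, so $\xi\in F(w_\xi+\nu)$ by maximality. In the notation of Lemma~\ref{lem:prox}, $w_\xi+\nu=\Psi(G\nu+Gw_\xi+\xi)$, while $w^k=\Psi(Gw^{k-1})+O(1)$. Hence $\|w^k-\nu\|\le C(1+a)$, and then also $\|\Delta^k\|_G+\|y^k\|\le C(1+a)$. Inequality \eqref{almostmono} at $w'=w_\xi+\nu$ now yields $\ip{\Delta^k}{w^k-\nu}_G\ge-C(1+a)$. Therefore
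\[
\|w^k-\nu\|_G^2+\|\Delta^k\|_G^2=a^2-2\ip{\Delta^k}{w^k-\nu}_G\le(a+C)^2 .
\]
Taking the infimum over $\nu\in\mathcal Z$,
\begin{equation}\label{Vrec}
V_k^2+\|\Delta^k\|_G^2\le(V_{k-1}+C)^2 .
\end{equation}
Lemma~\ref{lem:hoffman}(b), applied to \eqref{exactpair}, gives a vector
\begin{equation}\label{normal}
\nu^k=(\nu_1^k,\nu_2^k)\in\cN_{K_1}(y_1^k)\times\cN_{K_2}(y_2^k+Jr^k),\qquad\|w^k-\nu^k\|\le C(1+\|\Delta^k\|_G).
\end{equation}
In particular $V_k\le\kappa(1+\|\Delta^k\|_G)$ for a constant $\kappa$. With \eqref{Vrec} this gives $\sqrt{1+\kappa^{-2}}\,V_k\le V_{k-1}+C+1$. So $V_k$ is bounded. By \eqref{Vrec}, so are $\|\Delta^k\|_G$ and $y^k$, and \eqref{normal} becomes $w^k=\nu^k+O(1)$.

\emph{Step 2: $u^k$ is bounded.} Let $P$ project onto the orthogonal complement of the lineality space of $K_2$. Then $P\nu_2^k=\nu_2^k$. Since $\varphi(\nu_1^k)=\ip{y_1^k}{\nu_1^k}<\infty$, Lemma~\ref{lem:prox}(d) gives $PB(\nu_1^k)_z=0$. So $\tilde u^k=P(u^k-Bz^k)$ satisfies
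\[
\tilde u^k=u^k+O(1),\qquad\tilde u^{k-1}-\tilde u^k=Py_2^k .
\]
Since $u^k-v^0\in\mathcal V$, there is $\xi_2\in K_2$ with $\|\xi_2\|\le\delta$ and $\ip{\xi_2}{u^k}\ge\delta\|u^k\|-C$. The point $(y_1^k,\xi_2)\in K$ is bounded, so by Lemma~\ref{lem:hoffman}(a) it has a bounded preimage $(p',u')$ under $F$. Now \eqref{almostmono} reads $\ip{y_2^k-\xi_2}{u^k-u'}\ge-2\varepsilon_0$. It follows that $\ip{Py_2^k}{\tilde u^k}=\ip{y_2^k}{\tilde u^k}\ge\delta\|\tilde u^k\|-C$, and hence
\[
\|\tilde u^{k-1}\|^2\ge\|\tilde u^k\|^2+2(\delta\|\tilde u^k\|-C).
\]
Thus $\|\tilde u^k\|\le\max\{\|\tilde u^{k-1}\|,C/\delta\}$. So $u^k$ and $v^k=u^k+y_2^k$ are bounded.

\emph{Step 3: comparison with $q^k$.} The primal block of $Gw^k$ equals $Hp^k-J^\top Jp^k-(0,B^\top u^k)$. Write it as $H\tilde p^k$. Since $u^k$ and $Jp^k=c-y_2^k$ are bounded, $\tilde p^k=p^k+O(1)=\nu_1^k+O(1)$. By \eqref{defy}, \eqref{normal} and \eqref{recession},
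\begin{equation}\label{twoincl}
H(\tilde p^{k-1}-\tilde p^k)+e^k=y_1^k\in\partial\varphi(\nu_1^k),\qquad H(q^{k-1}-q^k)+e^k=:\hat y^k\in\partial\varphi(q^k).
\end{equation}
The polyhedral function $\varphi$ is Lipschitz on its domain. Comparing $q^k$ with $q^{k-1}$ in \eqref{recession} therefore shows that $q^k-q^{k-1}$, and hence $\hat y^k$, is bounded.

Let $K_0$ be the intersection of $K_1$ with a fixed cube that contains all $y_1^k$ and $\hat y^k$ of all runs. By \eqref{twoincl}, $y_1^k$ is a convex combination of vertices $\xi$ of $K_0$ that maximize $\ip{\cdot}{\nu_1^k}$ on $K_0$. Likewise $\hat y^k$ is a convex combination of vertices $\xi'$ that maximize $\ip{\cdot}{q^k}$. Put $\chi^k=\tilde p^k-q^k$, so that $\chi^k=\chi^{k-1}-H^{-1}(y_1^k-\hat y^k)$. Then $\chi^k$ is a convex combination of points $\chi^{k-1}-a$ with
\[
a=H^{-1}(\xi-\xi'),\qquad\ip{a}{\nu_1^k-q^k}_H\ge0 .
\]
These vectors $a$ belong to a fixed finite set. Since $\nu_1^k-q^k=\chi^{k-1}-a+O(1)$, they satisfy $\ip{a}{\chi^{k-1}-a}_H\ge-\tau$ for a constant $\tau>0$. Take the convex function $\Phi$ of Lemma~\ref{lem:lyap} for this finite set and the inner product $\ip\cdot\cdot_H$. Then $\Phi(\chi^k)\le\Phi(\chi^{k-1})$, so $\chi^k$ is bounded.

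We have shown that $w^k=(q^k,0)+O(1)$. Both claims follow, because $q^k-q^{k-1}=O(1)$ and $\|(q^k,0)\|_G=\|q^k\|_H$.
\end{proof}

\begin{corollary}[The critical case]\label{cor:critical}
Assume \textbf{P.3} and let $\sigma^k=\sigma$. All runs are bounded if and only if $\ell(\sigma)\le0$.
\end{corollary}
\begin{proof}
If $\ell(\sigma)\le0$, then $\ip{e^k}{\cdot}\le\varphi$, so \eqref{recession} gives $q^k=0$ for all $k$. The converse is in Corollary~\ref{cor:threshold}.
\end{proof}
The bound in this proof is uniform in $\sigma$. As the tolerances increase, $\sup_kR_k$ therefore stays below one constant up to and including the threshold, and is infinite beyond it.

\begin{theorem}[Queueing law]\label{thm:queue}
Assume \textbf{P.3} and \textbf{P.4}. Define the capacity $\varrho=\min_{d\in\cS}\varphi(d)$, the arrivals $\zeta_k=\alpha\sigma_g^k+\beta\sigma_h^k$, and the workload
\[
Q_0=0,\qquad Q_k=(Q_{k-1}+\zeta_k-\varrho)_+ .
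\]
Then, for every tolerance sequence satisfying \textbf{M.1},
\[
\sup_{k\ge0}|R_k-Q_k|\le C .
\]
Moreover, one run, which uses no knowledge of future tolerances, satisfies $\|w^k\|_G\ge Q_k-C$ for all $k$.
\end{theorem}
\begin{proof}
We have $Q_k=\max_{0\le j\le k}\sum_{i=j+1}^k(\zeta_i-\varrho)$. Pair the second relation in \eqref{twoincl} with $q^k$, and use $\ip{\hat y^k}{q^k}=\varphi(q^k)\ge\varrho\|q^k\|_H$. This gives
\[
\|q^k\|_H\le\big(\|q^{k-1}\|_H+\alpha\sigma_g^{k+1}+\beta\sigma_h^k-\varrho\big)_+ .
\]
Unrolling and shifting the index of $\sigma_g$ gives $\|q^k\|_H\le Q_k+C$. By Theorem~\ref{thm:shadow}, $R_k\le Q_k+C$.

Now tilt every step along a minimizer $d$ of $\varphi$ on $\cS$, so that $X(\sigma^i,d)=\zeta_i-\varrho$. Given $k$, let $j\le k$ be the last index with $Q_j=0$. Then $\|w^j\|_G\le R_j\le C$, and the sum in \eqref{tilted} equals $Q_k$.
\end{proof}

The capacity is zero exactly when the solution set is unbounded \cite[Sec.~8]{Roc70}. In that case Theorem~\ref{thm:queue} says that all runs are bounded if and only if $\sum_k(\sqrt{\varepsilon_g^k}+\sqrt{\varepsilon_h^k})<\infty$. The classical summability condition is thus the case of zero capacity.

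\begin{remark}[The hypotheses are needed]
Consider the classical ADMM with $x-z=0$ on $\R$, started at zero, with $\varepsilon_g^k=0$.

(i) Let $g=0$, $h(z)=\sqrt{1+z^2}$ and $\varepsilon_h^k=\frac12$. Then $\ell(\sigma)=0$. The tilted run satisfies $z^k-z^{k-1}=1-h'(z^k)>0$, which forces $z^k\to\infty$. So \textbf{P.3} cannot be dropped from Corollary~\ref{cor:critical} or from Theorems~\ref{thm:shadow} and~\ref{thm:queue}.

(ii) Let $g,h$ be the indicators of $(-\infty,0]$ and $[0,\infty)$, and let $\varepsilon_h^k=\varepsilon>0$. Then $\cS=\emptyset$ and $F$ has a zero. Yet $x^k=0$, $v^k=-\sqrt{2\varepsilon k}$, $z^k=v^{k-1}-v^k$ is a run. So the relative interior condition in \textbf{P.1} cannot be dropped, even for PLQ problems.
\end{remark}

\subsection{Scenario 2: Random tolerances}
The tolerances are now random, while the directions of the errors remain arbitrary. The set of tolerances together with their runs up to a given time is compact. So $R_k$ is an upper semicontinuous function of the tolerances, and hence a random variable. Put
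\[
\bar\sigma=\E\sigma^1=\Big(\E\sqrt{2\varepsilon_g^1},\ \E\sqrt{2\varepsilon_h^1}\Big).
\]

\begin{theorem}[Stationary tolerances]\label{thm:ergodic}
Assume \textbf{M.2}. Then $R_k/k\to\ell(\bar\sigma)_+$ almost surely. If $\ell(\bar\sigma)<0$, then $\lim_{t\to\infty}\sup_k\Pr(R_k>t)=0$.
\end{theorem}
\begin{proof}
Birkhoff's theorem and \eqref{lower} give $\liminf R_k/k\ge\ell(\bar\sigma)_+$. Extend the tolerances to a two-sided stationary sequence. For fixed $N$, the sequence $(Y_i)$ in \eqref{upper} is bounded and stationary, though perhaps not ergodic. Its forward and backward averages converge almost surely to $N\ell_N$, where $\ell_N$ is a conditional expectation of $Y_1/N$. Since $\ell_\delta$ is Lipschitz, the ergodic theorem gives
\[
\E|\ell_N-\ell_\delta(\bar\sigma)|\le\E|Y_1/N-\ell_\delta(\bar\sigma)|\longrightarrow0\qquad(N\to\infty).
\]
By \eqref{upper}, $\limsup R_k/k\le(\ell_N)_+$ almost surely for every $N$. Letting $N\to\infty$ along an almost surely convergent subsequence proves the first claim.

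By stationarity, the maximum in \eqref{upper} is stochastically dominated by $\sup_{l\ge0}\sum_{i=1-l}^0Y_i$, which is finite on $\{\ell_N<0\}$. Hence $\lim_{t\to\infty}\sup_k\Pr(R_k>t)\le\Pr(\ell_N\ge0)$. If $\ell(\bar\sigma)<0$, the right-hand side tends to zero as $N\to\infty$.
\end{proof}

The means $\E\varepsilon_g^1$ and $\E\varepsilon_h^1$ therefore do not determine stability. By Jensen's inequality, constant tolerances have the largest drift among all laws with given means.

\begin{theorem}[Exact overflow exponent]\label{thm:tail}
Assume \textbf{M.3} and $\ell(\bar\sigma)<0$. Let
\[
\theta(d)=\sup\big\{\theta\ge0:\E e^{\theta X(\sigma^1,d)}\le1\big\},\qquad\theta^\star=\inf_{d\in\cS}\theta(d).
\]
Then $\theta^\star\in(0,\infty]$ and
\[
\lim_{t\to\infty}\frac1t\log\sup_k\Pr(R_k>t)=-\theta^\star .
\]
\end{theorem}
\begin{proof}
If $\cS=\emptyset$, then $\theta^\star=\infty$ and \eqref{upper} bounds $R_k$ by a constant. Let $\cS\neq\emptyset$. The variables $X(\sigma^1,d)$ have mean at most $\ell(\bar\sigma)$, and their ranges have uniformly bounded length. Hoeffding's lemma gives $\E e^{\theta X(\sigma^1,d)}\le e^{\theta\ell(\bar\sigma)+C\theta^2}$, so $\theta^\star>0$.

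If $\theta(d)<\infty$, then \eqref{lower} and Lemma~\ref{lem:walk}(b) show that the lower limit is at least $-\theta(d)$. So it is at least $-\theta^\star$.

Fix $0<\theta<\theta^\star$. By convexity in $\theta$ and the negative mean, $\E e^{\theta X(\sigma^1,d)}<1$ for each $d\in\cS$. Extended by zero, this function of $d$ is upper semicontinuous on the sphere $\|d\|_H=1$, so its maximum $\kappa$ is less than $1$. Choose $\eta>0$ with $\kappa e^{\theta\eta}<1$. The functions $X(\cdot,d)$ are uniformly Lipschitz, so there is a finite $\cS_0\subset\cS$ with $\ell\le\eta+\max_{d\in\cS_0}X(\cdot,d)$ on $[0,\sqrt{2\varepsilon_0}]^2$. Since $X(\cdot,d)$ is affine and the $\sigma^i$ are independent,
\[
\E e^{\theta Y_1}\le e^{\theta C_0}\big(|\cS_0|(\kappa e^{\theta\eta})^N+e^{-\theta\delta N}\big)\le1
\]
for large $N$. Now \eqref{upper} and Lemma~\ref{lem:walk}(a) give $\Pr(R_k>T_N+t)\le e^{-\theta t}$ for all $k$. Let $\theta\uparrow\theta^\star$.
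\end{proof}

\begin{corollary}[Random tolerances in the PLQ case]\label{cor:random}
Assume \textbf{P.3}, \textbf{P.4} and \textbf{M.3}, and let $\zeta_1$ have variance $s^2>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\E\zeta_1<\varrho$ and $\Pr(\zeta_1>\varrho)>0$, then $\theta^\star$ is the positive root of $\E e^{\theta(\zeta_1-\varrho)}=1$, and $e^{\theta^\star t}\sup_k\Pr(R_k>t)$ stays between two positive constants for $t\ge0$.
\item If $\E\zeta_1=\varrho$, then $R_k/(s\sqrt k)$ converges in law to the absolute value of a standard Gaussian.
\end{enumerate}
\end{corollary}
\begin{proof}
The workload $Q_k$ has the law of $\max_{j\le k}\sum_{i=1}^j(\zeta_i-\varrho)$. Apply Theorem~\ref{thm:queue} and Lemma~\ref{lem:walk}.
\end{proof}

The threshold is caused by bias in the residuals, as the next result shows.

\begin{theorem}[Centred residuals]\label{thm:centred}
Suppose that \eqref{problem} has a bounded solution set. Consider a random run in which each residual $r_x^k$, $r_z^k$ has conditional mean zero given the previously computed iterates. Then, however large $\varepsilon_0$ is, $\sup_k\E e^{\theta\|w^k\|_G}<\infty$ for some $\theta>0$.
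\end{theorem}
\begin{proof}
Here $\delta'=\min\{\delta,\inf_\cS\varphi\}>0$. Let $\bar e_i$ be the sum of $e^t$ over the $i$th block of length $N$, and put $Y_i'=1+\|\bar e_i\|_{H^{-1}}-N\delta'$. The $e^t$ are bounded martingale differences. So, given $w^0,\dots,w^{(i-1)N}$, the mean of $Y_i'$ is at most $1+C\sqrt N-N\delta'$. Fix $N$ so that this is at most $-1$. As $Y_i'$ is bounded, there are $\theta>0$ and $\kappa<1$ such that the conditional mean of $e^{\theta Y_i'}$ is at most $\kappa$. Lemmas~\ref{lem:energy} and~\ref{lem:block} give
\[
\E e^{\theta\|w^{iN}\|_G}\le\kappa\,\E e^{\theta\|w^{(i-1)N}\|_G}+e^{\theta(T+CN)} .
\]
This proves the claim for multiples of $N$, and Lemma~\ref{lem:energy} extends it to all $k$.
\end{proof}

\section{RESULTS FOR THE TEST PROBLEMS}\label{sec:tests}
\subsection{Setup}
We use the linearized scheme of \cite{HWWM22} for the constraint $x-z=0$, with $L=I$, $\lambda\ge1$ and $M_x=M_z=(1-1/\lambda)I$. The choice $\lambda=1$ is the classical ADMM. After the rescaling of Section~\ref{sec:approach}, $\Lambda_1=\Lambda_2=I$ and $\|(d,d)\|_H^2=(2-1/\lambda)\|d\|_2^2$.

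\subsection{LASSO}
For \eqref{lasso}, $\varphi(d,d)=\mu\|d\|_1$ if $Dd=0$, and $\varphi$ is infinite elsewhere. If $\ker D=\{0\}$, as for a generic matrix of the size $500\times100$ used in \cite{HWWM22}, then $\cS=\emptyset$ and every bounded error level is stable. The threshold appears when the kernel is nontrivial, in particular when $m<n$. Put
\[
\omega(D)=\min\big\{\|d\|_1/\|d\|_2:\ Dd=0,\ d\ne0\big\}.
\]

\begin{corollary}[Capacity of the LASSO]\label{cor:lasso}
If $\ker D\neq\{0\}$, then
\[
\sup_{\text{runs}}\|z^k\|_2=\frac{\lambda}{2\lambda-1}\max_{0\le j\le k}\sum_{i=j+1}^k\Big(\sqrt{2\varepsilon_g^i}+\sqrt{2\varepsilon_h^i}-\mu\,\omega(D)\Big)+O(1).
\]
In particular, if all tolerances equal $\varepsilon$, then all runs are bounded if and only if
\begin{equation}\label{lassothr}
\varepsilon\le\mu^2\omega(D)^2/8 .
\end{equation}
\end{corollary}
\begin{proof}
Conditions \textbf{P.3} and \textbf{P.4} hold, with $\alpha=\beta=(2-1/\lambda)^{-1/2}$ and $\varrho=\alpha\mu\,\omega(D)$. Theorem~\ref{thm:shadow} gives $\|z^k\|_2=\alpha\|w^k\|_G+O(1)$. Apply Theorem~\ref{thm:queue}.
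\end{proof}

The threshold \eqref{lassothr} depends neither on $b$ nor on $\lambda$. Its size follows from the Kashin--Garnaev--Gluskin theorem \cite[Chs.~9--10]{FR13}: for $m<n$, every $D$ satisfies $\omega(D)^2\le c_1\max\{1,m/\log(en/m)\}$, and a matrix with independent standard Gaussian entries satisfies $\omega(D)^2\ge c_2m/\log(en/m)$ with probability at least $1-2e^{-c_3m}$. Here $c_1,c_2,c_3>0$ are absolute constants. Since $\omega(D)\ge1$, the largest safe tolerance for Gaussian data is, with that probability, of order
\[
\mu^2\max\Big\{1,\frac{m}{\log(en/m)}\Big\},
\]
and no design does better by more than a constant factor. For a given matrix, however, the threshold is hard to compute.

\begin{theorem}[Hardness of verification]\label{thm:hard}
Given a rational matrix $D$ and a rational tolerance $\varepsilon$, it is coNP-hard to decide whether all runs for \eqref{lasso} are bounded, even if $b=0$ and $\mu=\lambda=1$.
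\end{theorem}
\begin{proof}
We reduce from unweighted MAX-CUT \cite{GJS76}. Take a graph with $n_0$ vertices and $m_0\ge1$ edges, and add two terminals $s,t$. Let $U=n_0^2(2+m_0)$ and $W=U+m_0+3$. To $a\in\R^{n_0+2}$ associate the vector $d(a)$ with the following coordinates:
\begin{itemize}
\item $W^2$ copies of $a_s-a_i$ and $W^2$ copies of $a_i-a_t$, for each original vertex $i$;
\item one copy of $W(a_i-a_j)$, for each edge $ij$;
\item $U$ copies of $W(a_s-a_t)$.
\end{itemize}
A rational $D$ whose kernel is the range of $d(\cdot)$ can be computed in polynomial time.

Up to an additive constant, each $a$ is a nonnegative combination of the indicators of its upper level sets. Along this decomposition $\|d(a)\|_1$ is additive and $\|d(a)\|_2$ is subadditive. So $\omega(D)$ is attained at a nonconstant indicator. Suppose that an indicator cuts $\gamma$ edges of the graph. If it separates $s$ from $t$, its squared ratio is
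\[
\psi(\gamma)=\frac{(n_0W+U+\gamma)^2}{n_0+U+\gamma}<\frac{(2n_0W)^2}{U}=\frac{4W^2}{2+m_0}.
\]
Otherwise it separates $j\ge1$ vertices from both terminals, and its squared ratio is $(2jW+\gamma)^2/(2j+\gamma)\ge4W^2/(2+m_0)$.

The derivative of $\psi$ has the sign of $U+\gamma-n_0(W-2)$, which is negative on $[0,m_0]$. Hence $\omega(D)^2=\psi(\gamma^\star)$, where $\gamma^\star$ is the size of a maximum cut. For an integer $0\le\gamma_0\le m_0$, take $\varepsilon=\psi(\gamma_0)/8$. By \eqref{lassothr}, all runs are bounded if and only if $\gamma^\star\le\gamma_0$.
\end{proof}

\subsection{Robust regression with $k$-support norm regularization}
In the second test problem, $g(x)=\frac12\|Dx-b\|_1$ and $h$ is a positive multiple of the squared $k$-support norm. Then $h^\infty(d)=\infty$ for $d\ne0$, so $\cS=\emptyset$. By \eqref{upper}, all runs are bounded for every $D$ and every $\varepsilon_0$. Thus neither instance tested in \cite{HWWM22} has a finite threshold, which is consistent with the bounded behaviour reported there at all noise levels.

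\section{CONCLUSION}\label{sec:concl}
We found the exact amount of persistent subproblem error that the generalized ADMM tolerates on convex problems. The criterion compares the mean square root of the tolerances with the slope of the objective along feasible directions at infinity. The same data give the speed of divergence and, with the law of the tolerances, the overflow exponent. For PLQ problems the reduction to the recession function is accurate up to a constant for all time, and for the classical ADMM the worst case is a single-server queue.

The thresholds, speeds and exponents are explicit, but the additive constants are not. They come from a compactness argument and from Hoffman's bound, and they may grow with the dimension. We have not treated nonconvex objectives or metrics that vary with the iteration.

\appendix
\section*{Auxiliary and known results}
\begin{lemma}[Proximal form]\label{lem:prox}\hfill
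\begin{enumerate}[label=(\alph*)]
\item $\Psi=(G+F)^{-1}$ is everywhere defined, single-valued and Lipschitz.
\item For every run and $k\ge1$, we have $\|r_x^k\|_{\Lambda_1}\le\sigma_g^k$, $\|r_z^k\|_{\Lambda_2}\le\sigma_h^k$, and
\begin{equation}\label{ident}
y^k=(s^k+J^\top u^k,\ c-Jp^k)\quad\text{for some }s^k\in\partial f(p^k-r^k)\cap\partial_{2\varepsilon_0}f(p^k).
\end{equation}
Consequently $y^k\in K$, $w^k=\Psi(Gw^{k-1})+O(1)$, and
\begin{gather}
y^k+(0,Jr^k)\in F(p^k-r^k,u^k),\label{exactpair}\\
\ip{y^k-\xi}{w^k-w'}\ge-2\varepsilon_0\quad\text{whenever }\xi\in F(w').\label{almostmono}
\end{gather}
\item Let $\hat e=(\hat e_x,\hat e_z)$ satisfy $\|\hat e_x\|_{\Lambda_1^{-1}}\le\sigma_g^{k+1}$ and $\|\hat e_z\|_{\Lambda_2^{-1}}\le\sigma_h^k$. Let $z^k$ and $x^{k+1}$ exactly minimize their subproblem objectives minus $\ip{\hat e_z}{\cdot}$ and $\ip{\hat e_x}{\cdot}$, respectively. Then they meet the tolerances, and $G\Delta^k+(\hat e,0)\in F(w^k)$.
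\item If $\varphi(d)<\infty$, then $K_2+\R Bd_z=K_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $G(x,z,u)=(M_xx,\ \Lambda_2z-B^\top u,\ u-Bz)$. So $(a_1,a_2,a_3)\in(G+F)(x,z,u)$ is equivalent to
\[
a_2\in\Lambda_2z+\partial h(z),\qquad a_1-A^\top(a_3+2Bz-c)\in\Lambda_1x+\partial g(x),\qquad u=a_3+Ax+2Bz-c .
\]
Since $\Lambda_1,\Lambda_2\succ0$, these relations determine $z$, $x$ and $u$ in turn as Lipschitz functions.

(b) The optimality conditions of the exact minimizers read
\begin{align*}
s_x&:=M_x(x^k-x^{k+1})-A^\top u^k+\Lambda_1r_x^{k+1}\in\partial g(x^{k+1}-r_x^{k+1}),\\
s_z&:=M_z(z^{k-1}-z^k)-B^\top v^k+\Lambda_2r_z^k\in\partial h(z^k-r_z^k).
\end{align*}
The suboptimality of $z^k$ in its subproblem equals
\[
\big[h(z^k)-h(z^k-r_z^k)-\ip{s_z}{r_z^k}\big]+\tfrac12\|r_z^k\|_{\Lambda_2}^2 .
\]
The bracket is $h(z^k)+h^*(s_z)-\ip{s_z}{z^k}\ge0$. So both terms are at most $\varepsilon_h^k$, which bounds $r_z^k$ and gives $s_z\in\partial_{\varepsilon_0}h(z^k)$. The same argument applies to each $x$-step.

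Since $u^k-Bz^k=v^k+Ax^{k+1}-c$, the last block of $G\Delta^k$ is $c-Jp^k=v^k-u^k$. The middle block is then $M_z(z^{k-1}-z^k)-B^\top(v^k-u^k)$. This proves \eqref{ident} with $s^k=(s_x,s_z)$, and hence $y^k\in K$ and \eqref{exactpair}. By \eqref{exactpair}, $(p^k-r^k,u^k)=\Psi(Gw^{k-1}+O(1))$. Finally, $\ip{s^k-s'}{p^k-p'}\ge-2\varepsilon_0$ for all $s'\in\partial f(p')$. This is \eqref{almostmono}, because the terms involving $J$ cancel.

(c) The vector $\hat e_z$ is a subgradient at $z^k$ of the subproblem objective, which is $1$-strongly convex for $\|\cdot\|_{\Lambda_2}$. So the suboptimality is at most $\frac12\|\hat e_z\|_{\Lambda_2^{-1}}^2\le\varepsilon_h^k$, and likewise for $x^{k+1}$. The inclusion follows from the computation in (b), with $\hat e$ in place of $e^k$ and subgradients taken at $p^k$.

(d) The vectors $d_x$ and $d_z$ are recession directions of $\dom g$ and $\dom h$. So both $Bd_z$ and $Ad_x=-Bd_z$ are recession directions of $J\dom f$.
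\end{proof}

\begin{lemma}[Energy inequality]\label{lem:energy}
For each $\xi\in K$ there is $C_\xi$ such that, for all runs and all $k\ge1$,
\begin{equation}\label{energy}
\|w^k\|_G^2+\tfrac12\|\Delta^k\|_G^2\le\|w^{k-1}\|_G^2+2\ip{e^k}{p^k}-2\ip{\xi}{w^k}+C_\xi .
\end{equation}
Moreover, $\|w^k\|_G\le\|w^{k-1}\|_G+C$.
\end{lemma}
\begin{proof}
Write $\xi=(s'+J^\top u',\,c-Jp')$ with $s'\in\dom f^*$ and $p'\in\dom f$. By \eqref{ident} and the Fenchel--Young inequality,
\begin{align*}
\ip{y^k}{w^k}&=\ip{s^k}{p^k}+\ip c{u^k}\ \ge\ f(p^k)+f^*(s^k)+\ip c{u^k}-2\varepsilon_0\\
&\ge\ip{s'}{p^k}+\ip{s^k}{p'}+\ip c{u^k}-f^*(s')-f(p')-2\varepsilon_0\\
&=\ip\xi{w^k}+\ip{y^k}{(p',u')}-\ip c{u'}-f^*(s')-f(p')-2\varepsilon_0 .
\end{align*}
Insert this in the identity $\|w^k\|_G^2+\|\Delta^k\|_G^2=\|w^{k-1}\|_G^2+2\ip{e^k}{p^k}-2\ip{y^k}{w^k}$. Since $\|y^k\|\le C(1+\|\Delta^k\|_G)$, Young's inequality gives \eqref{energy}. For the last claim, take $\xi=0$ and use $\|w^k\|\le C(1+\|w^{k-1}\|_G)$.
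\end{proof}

\begin{lemma}[Drift at infinity]\label{lem:block}
For every $N\ge1$ there is $T$ such that, for all runs and all $j\ge0$ with $\|w^j\|_G\ge T$,
\[
\|w^{j+N}\|_G-\|w^j\|_G\le1+\Gamma\Big(\sum_{i=j+1}^{j+N}e^i\Big),\qquad
\Gamma(e):=\max\Big\{\sup_{d\in\cS}\big[\ip ed-N\varphi(d)\big],\,-N\delta\Big\}.
\]
\end{lemma}
\begin{proof}
In this proof constants may depend on $N$. Suppose that the inequality fails along a sequence of runs and indices with $a=\|w^j\|_G\to\infty$. The total increment then exceeds $-N\delta$, and each single increment is at most $C$. So $\|w^i\|_G=a+O(1)$ throughout the block, and \eqref{energy} with $\xi=0$ gives $\|\Delta^i\|_G=O(\sqrt a)$. Since $w^i=\Psi(Gw^{i-1})+O(1)$, the points $w^{j+1},\dots,w^{j+N}$ have norm $O(a)$ and mutual distances $O(\sqrt a)$.

Pass to a subsequence along which these points, divided by $a$, converge to a common limit $(p,u)$, the sum of the $e^i$ converges to $e$, and the total increment converges to $\iota$. Then $\|(p,u)\|_G=1$ and $u\in\mathcal V$. Since $\Gamma$ is continuous, $\iota\ge1+\Gamma(e)$.

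Sum \eqref{energy} over the block, divide by $2a$ and pass to the limit. This gives $\iota\le\ip ep-N\ip\xi{(p,u)}$ for every $\xi\in K$, that is,
\[
\iota\le\ip ep-N\varphi(p)-N\sup_{\xi_2\in K_2}\ip{\xi_2}{u}.
\]
In particular $\varphi(p)$ and the supremum are finite. By Lemma~\ref{lem:prox}(d), $u\perp Bp_z$, so $\|p\|_H^2+\|u\|^2=\|(p,u)\|_G^2=1$. The supremum is at least $\delta\|u\|$. Hence
\[
\iota\le\|p\|_H\,\Gamma(e)-N\delta\|u\|\le\Gamma(e).
\]
For the last step, use $\|p\|_H\le1$ if $\Gamma(e)\ge0$. If $\Gamma(e)<0$, use $-N\delta\le\Gamma(e)$ and $\|p\|_H+\|u\|\ge1$. This contradicts $\iota\ge1+\Gamma(e)$.
\end{proof}

\begin{lemma}[Polyhedral structure]\label{lem:hoffman}
Under \textbf{P.3}, $K$ is a polyhedron, $\ran F=K$, and there is $\kappa$ such that:
\begin{enumerate}[label=(\alph*)]
\item every $y\in K$ has a preimage under $F$ of norm at most $\kappa(1+\|y\|)$;
\item if $y\in F(w)$, then $\dist(w,\cN_K(y))\le\kappa(1+\|y\|)$.
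\end{enumerate}
\end{lemma}
\begin{proof}
We use the following facts on proper convex PLQ functions \cite[10.22, 11.14, 11.16, 12.30]{RW98}. Their domains are polyhedra and their conjugates are PLQ. Finite infima are attained. The subdifferential sum rule needs no qualification. The graph of the subdifferential is a finite union of polyhedra.

So $K$ is a polyhedron. For $y\in K$, the problem $\min\{f(p)-\ip{y_1}p:Jp=c-y_2\}$ is feasible, and it is bounded below by the Fenchel--Young inequality. It therefore has a solution, whose optimality condition says that $y\in\ran F$.

The graph of $F$ is a finite union of sets $\{(w,y):E_1w\le a-E_2y\}$. Hoffman's bound \cite{Hof52} states that $\dist(w,\{w':E_1w'\le a'\})\le\kappa'\|(E_1w-a')_+\|$ whenever the set is nonempty, with $\kappa'$ depending only on $E_1$. Taking $w=0$ and $a'=a-E_2y$ proves (a). Taking $a'=0$ shows that, for $(w,y)$ in the piece, $w$ is within $\kappa(1+\|y\|)$ of some $\nu$ with $E_1\nu\le0$. Then $y\in F(w+t\nu)$ for all $t\ge0$. Monotonicity and $t\to\infty$ give $\ip{y-\xi}{\nu}\ge0$ for all $\xi\in\ran F$, so $\nu\in\cN_K(y)$.
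\end{proof}

\begin{lemma}[A Lyapunov function for finitely many directions; cf.~\cite{BL70,DI91}]\label{lem:lyap}
Let $\mathcal A$ be a finite subset of a Euclidean space and let $\tau>0$. There is a finite convex function $\Phi\ge\|\cdot\|^2$ such that $\Phi(\chi-a)\le\Phi(\chi)$ whenever $a\in\mathcal A$ and $\ip a{\chi-a}\ge-\tau$.
\end{lemma}
\begin{proof}
Let $U$ range over the subspaces spanned by subsets of $\mathcal A$, including $\{0\}$, and let $P_U$ be the orthogonal projection onto $U$. By finiteness there is $\kappa$ with $\|P_{U+\R a}\chi\|\le\kappa(\|P_U\chi\|+|\ip a\chi|)$ for all $U$, all $a\in\mathcal A$ and all $\chi$. Define
\[
c_0=0,\qquad c_{l+1}=c_l+\kappa^2(\sqrt{c_l}+\tau)^2+1,\qquad\Phi(\chi)=\max_U\big\{\|\chi-P_U\chi\|^2+c_{\dim U}\big\}.
\]
Suppose that $|\ip a\chi|\le\tau$ and that $U$, of dimension $l$, attains the maximum at $\chi$. Comparison with $\{0\}$ gives $\|P_U\chi\|^2\le c_l$. If $a\notin U$, then $U+\R a$ gives a value of at least $\|\chi\|^2+c_l+1>\Phi(\chi)$, which is impossible. So $a\in U$, and therefore $\Phi(\chi+ta)\ge\Phi(\chi)$ for all real $t$.

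Thus, on each line parallel to a nonzero $a\in\mathcal A$, the convex function $\Phi$ is minimal on the whole segment $|\ip a\cdot|\le\tau$. It is therefore nondecreasing in the direction $a$ on the half-line $\ip a\cdot\ge-\tau$.
\end{proof}

\begin{lemma}[Maxima of random walks]\label{lem:walk}
Let $S_0=0,S_1,S_2,\dots$ be a random walk with bounded i.i.d.\ increments, and let $\theta>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\E e^{\theta S_1}\le1$, then $\Pr(\sup_jS_j>t)\le e^{-\theta t}$ for $t\ge0$.
\item If $\E S_1<0$ and $\E e^{\theta S_1}=1$, then $\inf_{t\ge0}e^{\theta t}\Pr(\sup_jS_j>t)>0$.
\item If $\E S_1=0$ and $\E S_1^2=s^2>0$, then $\max_{j\le k}S_j/(s\sqrt k)$ converges in law to the absolute value of a standard Gaussian.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the maximal inequality for the supermartingale $e^{\theta S_j}$. See \cite[Ch.~XIII]{Asm03} for (b) and \cite{EK46} for (c).
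\end{proof}

\end{document}
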